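# How Far to Trust a Prior That Has Seen the Data: An $n^2/m$ Law for Validated Prior Integration

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature priors elicited from a large language model (LLM) can be made safe by validating them against data, provided that the prior is independent of the data. We ask what remains possible when the prior has seen an unknown $m$ of the $n$ rows. The answer is governed by an effective sample size $N=n^2/m$. We first construct a forgery that reads a random subset of the rows and has exactly the same joint law with the data as a perfect prior, while carrying only about $N$ samples' worth of information. This gives matching upper and lower bounds in three settings. For out-of-fold stacking with a $d$-bit prior, the oracle inequality loses $\min\{\sqrt{d/N},m/n\}$, and no procedure loses less. For Gaussian regression over any bounded star-shaped class, the best accuracy that can safely be drawn from a perfect prior is the minimax rate of the class at sample size $N$, truncated at two explicit levels. For sparse regression we find the asymptotically exact frontier: the square roots of the harm done by a bad prior and of the error left by a perfect one sum to $\sqrt{2k\log(p/k)/N}$.

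## 1 Introduction

LLMs can score features from their names alone, and such scores are attractive when labels are scarce. The Statsformer framework of Zhang et al. [1] injects them into a library of learners and combines the results by out-of-fold stacking. Its authors prove a *floor*: even a misleading prior leaves the stack competitive with prior-free learners. They also exhibit a *ceiling* in simulation: an oracle prior, built from the true coefficients, improves accuracy substantially.

The proof of the floor treats the prior as independent of the validation rows. Yet LLMs have memorized popular tabular datasets, sometimes entirely and sometimes in part [2, 3], and the analyst rarely knows which rows were seen. A prior may therefore validate well because it knows the population, or because it knows some of the sample. How much of the ceiling can be kept without losing the floor?

Three lines of work bear on this question.

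- Selecting features before cross-validation is a classical source of bias [4]. Adaptive data analysis bounds this bias by $\sqrt{d/n}$ for a $d$-bit choice [5, 6], without using the fact that most rows are unseen.
- Robust statistics can treat the seen rows as corrupted, at a cost of order $m/n$ [7, 8], without using the fact that these rows are authentic.
- Work on contamination studies detection. Shihab et al. [9] give power limits for behavioral audits. Jacobs [10] shows that a calibrated leak has the same law of predictions and labels as some honest predictor.

None of these determines what a learner can achieve under partial exposure, and the first two bounds can be polynomially loose together. With $d=n^{1/2}$ and $m=n^{3/4}$, both give $n^{-1/4}$, whereas the answer is $n^{-3/8}$.

This paper determines the cost of partial exposure. The contributions are as follows.

- ***Exact forgery.*** One step of an exact minibatch Markov chain turns the truth into a false prior that no test can distinguish from it (Theorem 1).
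- ***The optimal floor.*** We extend the oracle inequality of [1] to exposed priors and show that the extra term cannot be improved (Theorem 2).
- ***The safe ceiling.*** We characterize it up to universal constants for every bounded star-shaped class and every $m<n$ (Theorem 3). For sparse feature priors we obtain sharp constants and an efficient rule (Theorem 4).

## 2 Preliminaries: Exposed Priors and Stacking

**Exposed priors.** The data $D=(z_i)_{i\le n}$, with $z_i=(x_i,y_i)$, are i.i.d. from $P$.

**Definition 1.** A prior $V$ is *$m$-exposed* if $V=\Phi(M,U,D_M)$, where $M\subseteq[n]$, $|M|\le m$, and $(M,U)$ is independent of $D$. The map $\Phi$ and the law of $(M,U)$ may depend on $P$.

The source of the prior may thus know anything about the population, but it sees only the rows in $M$ and alters none of them. A *rule* $T(D,V)$ knows $m$ but not $M$. Throughout, $1\le m<n$, the letters $c,C$ denote positive universal constants, and
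$$N=\frac{n^2}{m},\qquad \lambda=\log\frac{n}{n-m}\ \ge\ \frac mn .$$

**Stacking.** As in [1], the rows are split into folds $I_1,\dots,I_K$. Candidates $f^{(-k)}_{1},\dots,f^{(-k)}_{L}$ are computed from $V$ and the rows outside $I_k$. The weights $\hat\pi$ minimize the out-of-fold loss over the simplex. Writing $R$ for population risk, the cross-fitted risk is
$$R_{\rm CF}(\pi)=\sum_k \frac{|I_k|}{n}\,R\Big(\sum_l\pi_l f_l^{(-k)}\Big).$$

## 3 The Forgery Framework

Let $\Pi$ be a finitely supported law for a parameter $\theta$. Let $Q_\theta$ have density $q_\theta$ with respect to a probability measure $Q$, and suppose that
$$|\log q_\theta|\le\kappa,\qquad \int(q_\theta-1)^2\,dQ\le\chi^2 .$$
Fix $\nu\ge2\kappa>0$, and put $\gamma=1-e^{-\nu}$ and $\alpha=e^{\kappa-\nu}$.

> **Algorithm 1 (Forgery).** *Input:* the true $\theta$ and access to the rows.
> 1. Put each index in $M$ independently with probability $\gamma$. Read $D_M$.
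> 2. Put each $i\in M$ in $S$ independently with probability $(1-\alpha/q_\theta(z_i))/\gamma$.
> 3. Output $\theta'$ with probability proportional to $\Pi(\theta')\prod_{i\in S}(q_{\theta'}(z_i)-\alpha)$.

This is one Gibbs sweep for the augmentation of Firefly Monte Carlo, due to Maclaurin and Adams [11]. What is new here is its use as an adversary, together with a bound on how much it remembers of its starting point.

**Theorem 1 (Exact Forgery).** *Let $\theta\sim\Pi$ and $D\sim Q_\theta^n$. Given $(D,S)$, the variables $\theta$ and $\theta'$ are i.i.d. In particular, $(D,\theta')$ and $(D,\theta)$ have the same law. Moreover, the mutual information satisfies*
$$I(\theta;\theta')\le\frac{n\chi^2}{1+e^{-\kappa}-2\alpha}.$$

*Proof.* See Appendix B.1.

For $\kappa\ll\gamma$ the bound is asymptotic to $(n/\gamma)\chi^2/2$, which is the information in $n/\gamma$ samples. With $\gamma=m/n$, this number is $N$. Because the two laws coincide, secret folds, permutation tests and residual diagnostics all fail to reveal the forgery.

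## 4 The Statistical Floor: Oracle Guarantee Under Exposure

**Theorem 2 (Stacking With an Exposed Prior).** *Suppose that the loss is $1$-Lipschitz in the prediction, all candidates take values in $[-1,1]$, and $V$ is $m$-exposed with at most $2^d$ possible values.*

*(a) With probability at least $1-\delta$,*
$$R_{\rm CF}(\hat\pi)\le\min_\pi R_{\rm CF}(\pi)+C\sqrt{\frac{K\log(2LK/\delta)}{n}}+C\min\Big\{\sqrt{\frac{Kd}{N}},\frac mn\Big\}.$$

*(b) For every $n,m,d$ there is a family of binary classification problems, with absolute loss and two candidates $f_0,f_V$, such that every rule satisfies*
$$\sup_{P,V}\ \mathbb E\big[R(T)-\min\{R(f_0),R(f_V)\}\big]\ge c\min\Big\{\sqrt{\frac dN},\frac mn\Big\}.$$

*Proof.* See Appendix B.2.

The bound $m/n$ in (a) needs no restriction on $d$. Hence the rate $n^{-1/2}$ of [1] survives arbitrary exposed priors if and only if $m=O(\sqrt n)$.

## 5 The Ceiling: Headroom That Can Safely Be Used

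We now fix the class of problems. Under $P_\theta$, let $x\sim\mathcal N(0,I_p)$ and $y=\langle x,\theta\rangle+\xi$, with independent $\xi\sim\mathcal N(0,1)$. The parameter lies in a subset $\Theta$ of the Euclidean unit ball $\mathbb B$, and excess squared risk equals squared distance to $\theta$.

The prior-free baseline is a fixed vector $b\in\mathbb B$, as it is on one fold after conditioning on the others. Given an oracle prior $V^*(\theta)$, define
$$\mathrm{Harm}(T)=\sup_{\theta\in\Theta}\ \sup_{V\ m\text{-exposed}}\Big(\mathbb E\|T(D,V)-\theta\|^2-\|b-\theta\|^2\Big)_+,$$
$$\mathrm{Err}(T)=\sup_{\theta\in\Theta}\mathbb E\|T(D,V^*(\theta))-\theta\|^2 .$$
The first quantity measures how far the floor is breached. The second measures how far the rule stays from the ceiling.

### 5.1 The Rate: Every Star-Shaped Class

Here priors take values in $\Theta$, and $V^*(\theta)=\theta$, as in the oracle simulation of [1]. Let $e^{H(\epsilon)}$ be the least number of closed balls of radius $\epsilon/2$ that suffices to cover each set $\Theta\cap B(w,\epsilon)$, $w\in\mathbb R^p$. Put
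$$\epsilon_N=\sup\{\epsilon:N\epsilon^2\le H(\epsilon)\},\qquad \omega=\frac{\lambda}{\log(e+m^2/n)} .$$
For star-shaped $\Theta$, the quantity $\epsilon_N^2$ is, up to constants, the minimax risk for estimating a Gaussian mean in $\Theta$ from $N$ observations [8]. We use this fact only for interpretation.

**Theorem 3 (The Safe Ceiling).** *Let $\Theta\subseteq\mathbb B$ be compact and star-shaped, with diameter at least $n^{-1/2}$, and let*
$$\mathcal R=\frac1n+\min\{\epsilon_N^2,\ \omega^2\}.$$

*(a) For every $b\in\mathbb B$, some rule has $\mathrm{Harm}\le C/n$ and $\mathrm{Err}\le C\mathcal R$. For all fixed $v,\theta\in\Theta$, it also satisfies $\mathbb E\|T(D,v)-\theta\|^2\le C(\|v-\theta\|^2+\mathcal R)$.*

*(b) For some $b\in\mathbb B$, every rule has $\max\{\mathrm{Harm},\mathrm{Err}\}\ge c\mathcal R$.*

*Proof.* See Appendices B.3 and B.4.

Between the levels $1/n$ and $\omega^2$, a perfect prior that must be treated as possibly exposed is therefore worth $n^2/m$ samples. For $\Theta=\mathbb B$, for example, $\epsilon_N^2\asymp\min\{1,pm/n^2\}$. The level $\omega^2$ does not depend on the class, and it tends to zero even when 99% of the rows are exposed.

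### 5.2 The Frontier: Sparse Feature Priors

Let $\Theta$ be the set of $k$-sparse vectors in $\mathbb B$. Priors are now feature scores $V\in[0,\infty)^p$. The oracle $V^*(\theta)$ is any score that ranks every active feature above every inactive one.

**Theorem 4 (Exact Floor–Ceiling Frontier).** *Let $n\to\infty$ with $m\log(p/k)/n\to\infty$ and $k\log(p/k)\log^2n=o(m)$. Put $r_*^2=2k\log(p/k)/N$.*

*(a) For $b=0$, every rule satisfies*
$$\sqrt{\mathrm{Harm}}+\sqrt{\mathrm{Err}}\ge(1-o(1))\,r_* .$$

*(b) For every $b\in\mathbb B$ and $t\in[0,1]$, the rule below has $\sqrt{\mathrm{Harm}}\le(t+o(1))r_*$ and $\sqrt{\mathrm{Err}}\le(1-t+o(1))r_*$.*

> **Algorithm 2.** Fit least squares on the span of $b$ and the $k$ top-scored coordinates, obtaining $\hat\theta$ and mean squared residual $\hat\sigma^2$. Project $b$ onto the ball with center $\hat\theta$ and radius $(\hat\sigma-t)_+r_*$. Project the result onto $\mathbb B$.

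*Proof.* See Appendix B.5.

In particular, any method that attains the oracle error $O(k/n)$ can be made to breach the floor by $(1-o(1))r_*^2$. For $m=n/10$, $k=n^{0.9}$ and $p=n^2$, this is of order $n^{-0.1}\log n$. The baseline in (a) is a fair one: on the instances used in the proof, zero is asymptotically Bayes among all prior-free estimators.

## 6 Discussion and Conclusion

Partial exposure does not make a prior useless, but it limits what validation can certify. The whole loss comes from not knowing which rows were seen, since known rows could be discarded.

The results have several limits. The forger is a worst-case construction that knows the population, and we do not claim that existing LLMs behave like it. The rules of Section 5 need an upper bound on $m$ and compete with an out-of-fold baseline rather than a refit one. The rule attaining $\omega^2$ uses the exact Gaussian model, and the rule attaining $\epsilon_N^2$ need not be efficient. Weakening the distributional assumptions is a natural next step.

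## A Comparison to Prior Work

The table compares bounds for a Lipschitz loss and a $d$-bit prior, with $K$ fixed.

| Approach | Assumption on the prior | Cost beyond clean validation |
|---|---|---|
| Statsformer [1] | independent of the data | none |
| Adaptive data analysis [5, 6] | may see every row | $\sqrt{d/n}$ |
| Treating seen rows as corrupted | sees $m$ rows | $m/n$ |
| Theorem 2 (tight) | sees $m$ rows | $\min\{\sqrt{dm},m\}/n$ |

Besides [11], the proofs borrow several ideas. The tree of local covers follows the Le Cam–Birgé tradition, in the form used in [8]. Aggregation by midpoints appears in [12]. Gaining a logarithm from extreme quantiles appears in [13], and [14] obtains a related rate for missing data. Algorithm 2 is a limited-translation rule in the sense of [15]. The vanishing overlap in Appendix B.5 is an instance of the phenomenon studied in [16].

## B Deferred Proofs

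Two facts are used repeatedly. Given $(M,U,D_M)$, the prior is fixed and the rows outside $M$ are i.i.d. from $P$. By Rényi's representation, the $j$th largest of $n$ independent standard exponentials has the law of $\sum_{i=j}^nE_i/i$, where the $E_i$ are independent standard exponentials.

### B.1 Proof of Theorem 1, and Auxiliary Lemmas

Since $\alpha\le q_\theta\le e^\kappa$, the probability in step 2 lies in $[0,1]$. Given $\theta$, the pairs $(z_i,\mathbf 1\{i\in S\})$ are i.i.d. Their law $\bar Q_\theta$ has density $q_\theta(z)-\alpha$ when the indicator is one, and density $\alpha$ when it is zero. Step 3 therefore samples from the posterior of $\theta$ given $(D,S)$. This proves the first claim.

For $x\ge0$ and $y>0$,
$$x\log(x/y)-x+y\le\frac{(x-y)^2}{y+\min\{x,y\}}. \tag{1}$$
For $x\ge y$ this is Taylor's theorem. For $x<y$ it is the inequality $\log(1+u)\le2u/(2+u)$ on $(-1,0]$.

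Let $\bar Q$ be defined like $\bar Q_\theta$ with $q\equiv1$. Applying (1) with $x=q_\theta-\alpha$ and $y=1-\alpha$ gives $\mathrm{KL}(\bar Q_\theta\|\bar Q)\le\chi^2/(1+e^{-\kappa}-2\alpha)$. Finally,
$$I(\theta;\theta')\le I(\theta;D,S)\le n\max_\theta\mathrm{KL}(\bar Q_\theta\|\bar Q).\qquad\blacksquare$$

To respect the budget of $m$ rows, the *budgeted forger* runs Algorithm 1 when $|M|\le m$. Otherwise it reads nothing and outputs a default value. Its output is $m$-exposed.

**Lemma 1 (Budget).** *If $\nu=\lambda/100$ and $\kappa=\lambda/200$, then $I(\theta;\theta')\le200N\chi^2$ and $\Pr(|M|>m)\le0.03$.*

*Proof.* The denominator in Theorem 1 equals $1-e^{-\lambda/200}$, which is at least $m/(200n)$ by concavity.

Realize $M$ as $\{i:E_i\le\nu\}$. Then $|M|>m$ exactly when the $(m+1)$th smallest of the $E_i$, call it $W$, is at most $\nu$. Now $W$ is a sum of independent exponentials whose means $\mu_i$ total at least $\lambda$. Hence
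$$\Pr(W\le\nu)\le e\,\mathbb Ee^{-W/\nu}=e\prod_i(1+\mu_i/\nu)^{-1}\le e/101.\qquad\blacksquare$$

**Lemma 2 (Clipping).** *In the Gaussian model, let $\|\theta-b\|\le r\le1/8$ and $\kappa>0$. Put $p_\theta=dP_\theta/dP_b$ and $\zeta=8re^{-\kappa/(32r)}$. There is a density $q_\theta$ with respect to $P_b$ such that*
$$|\log q_\theta|\le\kappa,\qquad\|\sqrt{q_\theta}-\sqrt{p_\theta}\|_{L^2(P_b)}\le\zeta,\qquad\int(q_\theta-1)^2dP_b\le17r^2 .$$
*Consequently $\mathrm{TV}(Q_\theta^n,P_\theta^n)\le\sqrt n\,\zeta$.*

*Proof.* Let $\bar p$ be $p_\theta$ clipped to $[e^{-\kappa/2},e^{\kappa/2}]$. Put $Z=\int\bar p\,dP_b$ and $q_\theta=\bar p/Z$. The first bound is immediate.

Under $P_b$, we have $\log p_\theta=r'Z_1Z_2-r'^2Z_1^2/2$, with $r'=\|\theta-b\|$ and independent standard normals $Z_1,Z_2$. So $|\log p_\theta|\le r\Xi$, where $\Xi=Z_1^2+Z_2^2$. Therefore
$$\|\sqrt{\bar p}-\sqrt{p_\theta}\|^2\le\tfrac{r^2}4\mathbb E\big[\Xi^2e^{r\Xi};\ \Xi>\tfrac{\kappa}{2r}\big]\le\tfrac{r^2}4e^{-\kappa/(16r)}\,\mathbb E[\Xi^2e^{\Xi/4}]=\zeta^2/4 .$$
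Normalizing moves $\sqrt{\bar p}$ by $|1-\sqrt Z|\le\zeta/2\le1/2$. This gives the second bound, and also $Z\ge1/4$.

Clipping does not increase variance, and $\mathrm{Var}(p_\theta)\le(1-2r^2)^{-1/2}-1$. This gives the third bound. The last claim follows from subadditivity of the squared Hellinger distance. ∎

**Lemma 3 (Projection).** *If $T$ is the projection of $b$ onto a closed convex set $\mathcal K$, then $\|T-\theta\|^2-\|b-\theta\|^2\le\mathrm{dist}(\theta,\mathcal K)^2$.*

*Proof.* For any $w\in\mathcal K$, the left side equals
$$2\langle b-T,\theta-T\rangle-\|b-T\|^2\le2\langle b-T,\theta-w\rangle-\|b-T\|^2\le\|\theta-w\|^2.\qquad\blacksquare$$

### B.2 Proof of Theorem 2

**(a)** Subtract $\ell(0,y)$ from the loss, so that $|\ell|\le1$, and condition on $(M,U)$. For $A\subseteq I_k$, let $Z_A$ be the supremum over $\pi$ of the absolute centered sum of the losses of $\sum_l\pi_lf_l^{(-k)}$ over the rows in $A$.

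Suppose that these rows are independent of the candidates. Then contraction, Massart's lemma and McDiarmid's inequality give, as in [1],
$$Z_A\le C\sqrt{|A|(\log2L+t)}\quad\text{with probability at least }1-e^{-t}.$$

For $A=I_k\setminus M$, apply this conditionally on all other rows, with $t=\log(2K/\delta)$. For $A=I_k\cap M$, apply it conditionally on the other folds to each of the $2^d$ fixed values of the prior, with $t=d+\log(2K/\delta)$. We also always have $Z_A\le2|A|$.

Summing over folds and using Cauchy–Schwarz, the out-of-fold loss is uniformly within
$$\tfrac Cn\Big(\sqrt{Kn\log(2LK/\delta)}+\min\{\sqrt{Kmd},m\}\Big)$$
of $R_{\rm CF}$. The claim follows because $\hat\pi$ minimizes the out-of-fold loss.

**(b)** Let $x$ be uniform on $[d]$ and $y\in\{\pm1\}$, with $\mathbb E[y\mid x]=\eta\theta_x$. Here $\theta\in\{\pm1\}^d$ and $\eta=10^{-3}\min\{\sqrt{d/N},m/n\}$. Take $f_0\equiv1$ and $f_V(x)=V_x$, where $V\in\{\pm1\}^d$.

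We may clip $T$ to $[-1,1]$. With inner products and norms normalized by $d$, the risk is then $R(f)=1-\eta\langle f,\theta\rangle$. Under $\Pi$, let the $\theta_x$ be i.i.d. with mean $1/2$.

The densities $q_\theta=1+\eta\theta_xy$ satisfy $|\log q_\theta|\le\lambda/200$, with $\chi^2=\eta^2$. So Lemma 1 applies. For independent draws from $\Pi$, the inner product has mean $1/4$ and is sub-Gaussian with variance proxy $1/d$. The Donsker–Varadhan inequality then gives
$$\mathbb E\langle\theta',\theta\rangle\le\tfrac14+\sqrt{2I(\theta;\theta')/d}\le0.27 .$$

Let $\Delta=\mathbb E\|T(D,\theta)-\theta\|_1$. With the prior $V=\theta$, the mean regret is $\eta\Delta$. By Theorem 1, $\mathbb E\|T(D,\theta')-\theta'\|_1=\Delta$ as well.

Against the budgeted forger we therefore have $\mathbb E\langle T,\theta\rangle\le0.27+\Delta+0.06$, while $\mathbb E\langle f_0,\theta\rangle=1/2$. The mean regret is then at least $\eta(0.17-\Delta)$. One of the two regrets exceeds $0.08\eta$. ∎

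### B.3 Proof of Theorem 3(b)

Shrinking $\Theta$ toward its star center shows that $H$ is nonincreasing. Also $H(\epsilon)=0$ for $\epsilon\ge2$, so $\epsilon_N\le2$. Since $\omega\le\lambda\le2m/n$ when $m\le n/2$, in all cases
$$\min\{\epsilon_N,\omega\}\le4m/n. \tag{2}$$
Here and in Appendix B.4, write $s=m/\sqrt n$.

**Step 1: the term $1/n$.** The set $\Theta$ contains points $b,\theta_1$ at distance $n^{-1/2}/2$. Use the constant prior $V=\theta_1$. Then $\mathrm{Harm}$ bounds the risk at $b$, and $\mathrm{Err}$ bounds the risk at $\theta_1$. By Pinsker's inequality the two laws of $D$ are within total variation $1/4$. Hence $\mathrm{Harm}+\mathrm{Err}\ge3/(32n)$.

Now let $\epsilon=c_0\min\{\epsilon_N,\omega\}$, with $c_0$ small, and let $H=H(\epsilon)$. Monotonicity gives $H\ge N\epsilon_N^2/4$. If $H$ is below a large constant $H_0$, then $\epsilon_N^2\le4H_0/n$ and Step 1 suffices. So assume $H\ge H_0$.

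**Step 2: a well-spread set.** We find $r\in[\epsilon/4,\epsilon]$, $b\in\mathbb B$ and a finite set $\mathcal W\subseteq\Theta\cap B(b,r)$ such that independent uniform $w,w'\in\mathcal W$ satisfy
$$\Pr\big(\|w-w'\|^2\le\tfrac32r^2\big)\le2e^{-H/52}. \tag{3}$$

A maximal packing is a cover. So some ball of radius $\epsilon$ contains a set $\mathcal W_0\subseteq\Theta$ of at least $e^H$ points with mutual distances above $\epsilon/2$. Let $f(r)$ be the largest number of these points in a ball of radius $r$.

Put $\rho^2=18/19$, so that $\rho^{52}\le1/4\le\rho^{51}$. Since $f(\epsilon)\ge e^H$ and $f(\rho^{52}\epsilon)=1$, some $r=\rho^j\epsilon$ with $0\le j\le51$ has $f(\rho r)\le e^{-H/52}f(r)$. Let $B(b,r)$ attain $f(r)$, and put $\mathcal W=\mathcal W_0\cap B(b,r)$. After projecting, we may assume $b\in\mathbb B$.

Place the origin at $b$. If $\|w\|>\rho r$ and $\|w-w'\|^2\le\frac32r^2$, then
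$$\|w'-\tfrac14w\|^2=\tfrac34\|w'\|^2+\tfrac14\|w'-w\|^2-\tfrac3{16}\|w\|^2\le\rho^2r^2 .$$
Each of the events $w\in B(0,\rho r)$ and $w'\in B(w/4,\rho r)$ has probability at most $e^{-H/52}$. This proves (3).

**Step 3: forgery.** Let $\Pi$ be uniform on $\mathcal W$. Use the parameters of Lemma 1 and the densities of Lemma 2.

For small $c_0$, the bound $r\le c_0\omega$ gives $\kappa/(32r)\ge\log(e+s^2)$. By (2), $\sqrt n\,r\le4c_0s$. Hence
$$\sqrt n\,\zeta\le\frac{32c_0s}{e+s^2}\le0.01 .$$

In the clipped model, $I(\theta;\theta')\le3400Nr^2\le13600c_0^2H$. Both $\theta$ and $\theta'$ are uniform on $\mathcal W$. So (3) and Fano's inequality give
$$\Pr\big(\|\theta-\theta'\|^2\le\tfrac32r^2\big)\le\frac{I(\theta;\theta')+\log2}{H/52-\log2}\le0.05$$
for small $c_0$ and large $H_0$.

Suppose that $\mathrm{Err}\le r^2/8000$. By Markov's inequality, $\|T(D,\theta)-\theta\|>r/20$ has probability at most $0.05$ in the Gaussian model, and thus at most $0.06$ in the clipped model. By Theorem 1, the same holds for $\|T(D,\theta')-\theta'\|>r/20$ in the clipped model.

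Returning to the Gaussian model costs probability $0.01$, and imposing the budget costs $0.03$. So against the budgeted forger, $\|T-\theta\|\ge(\sqrt{3/2}-1/20)r$ with probability at least $0.85$. Hence $\mathbb E\|T-\theta\|^2\ge1.17r^2$, while $\|b-\theta\|^2\le r^2$. Thus $\mathrm{Harm}\ge0.17r^2$.

Choosing the baseline from Step 1 or Step 2, whichever gives the larger bound, completes the proof. ∎

### B.4 Proof of Theorem 3(a)

#### Case $\epsilon_N\le\omega$: round the prior, then validate

Put $\epsilon=\epsilon_N+N^{-1/2}$ and $h=H(\epsilon)+1\le2N\epsilon^2$. By (2), $\epsilon\le5m/n$. Hence
$$(\sqrt{mh}+h)/n\le12\epsilon. \tag{4}$$

*Rounding.* Let $J_0\ge2$ be a constant, chosen below. For each $J\ge J_0$, build a tree of depth $J$ with root $b$. The children of a node $w$ at depth $j$ are the centers of at most $e^{h-1}$ balls of radius $2^{J-j-1}\epsilon$ covering $\Theta\cap B(w,2^{J-j}\epsilon)$. Take the centers in $\mathbb B$, and discard balls that miss this set. An edge into depth $j$ then has length at most $3\cdot2^{J-j}\epsilon$.

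Given $v\in\Theta$, let $J\ge0$ be least with $\|v-b\|\le2^J\epsilon$. If $J<J_0$, set $T=\tilde v=b$. Otherwise descend tree $J$ through balls containing $v$, and let $\tilde v$ be the leaf. Always $\|\tilde v-v\|\le2^{J_0}\epsilon$. If $J\ge J_0$, then also $\Delta:=\|\tilde v-b\|\ge2^{J-2}\epsilon$.

*Validation.* Let $g_i(w)=(y_i-\langle x_i,b\rangle)^2-(y_i-\langle x_i,w\rangle)^2$, whose mean is $G(w)=\|b-\theta\|^2-\|w-\theta\|^2$. Put $\hat G=\frac1n\sum_ig_i(\tilde v)$. Output $\tilde v$ if $\hat G>\Delta^2/4$, output $b$ if $\hat G<-\Delta^2/4$, and otherwise output their midpoint.

The midpoint's excess risk exceeds that of the better endpoint by $|G(\tilde v)|/2-\Delta^2/4$. So in all three cases
$$\|T-\theta\|^2-\min\{\|b-\theta\|^2,\|\tilde v-\theta\|^2\}\le\big(|\hat G-G(\tilde v)|-\Delta^2/4\big)_+ . \tag{5}$$

Write $Z_A(w)=\frac1n\sum_{i\in A}(g_i(w)-G(w))$. We bound $\mathbb E(|Z_A(\tilde v)|-\Delta^2/8)_+$ for $A=M^c$ and for $A=M$. The increment
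$$g_i(w)-g_i(w')=\langle x_i,w-w'\rangle\,(2y_i-\langle x_i,w+w'\rangle)$$
has sub-exponential norm at most $C\|w-w'\|$ for $w,w'\in\mathbb B$.

*Unseen rows.* Given $(M,U,D_M)$, we have $\mathbb EZ_{M^c}(\tilde v)^2\le C\Delta^2/n$. Since $(x-\Delta^2/8)_+\le2x^2/\Delta^2$, these rows contribute at most $C/n$.

*Seen rows.* Condition on $(M,U)$. By Bernstein's inequality, a fixed edge $(w,w')$ satisfies
$$|Z_M(w)-Z_M(w')|\le C\|w-w'\|(\sqrt{mu}+u)/n$$
outside probability $2e^{-u}$. In tree $J$ there are at most $e^{j(h-1)}$ edges into depth $j$. For these take $u=jh+J+t$. The total failure probability is at most $e^{-t}$.

Summing along paths and using (4), every leaf $w$ of every tree $J$ then satisfies
$$|Z_M(w)|\le C_12^J\epsilon\big[(1+J)\epsilon+(\sqrt{mt}+t)/n\big].$$
Choose $J_0$ so that $C_12^J(1+J)\le4^J/256$ for all $J\ge J_0$. Since $\Delta^2/8\ge4^J\epsilon^2/128$, the AM–GM inequality gives
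$$|Z_M(\tilde v)|-\Delta^2/8\le C(\sqrt{mt}+t)^2/n^2\le C(t+t^2)/n .$$
Integrating over $t$, these rows also contribute at most $C/n$.

So (5) has expectation at most $C/n$. Together with $\|\tilde v-v\|\le2^{J_0}\epsilon$ and $N\ge n$, this gives all the claims.

#### Case $\epsilon_N>\omega$: inspect the tails

If $\omega\ge1/2$, take $T=b$. Otherwise let $j=\lceil n/(2+2s)\rceil$. Then $j\le n-m$, since the contrary would give $\lambda>\log(2+2s)\ge\frac12\log(e+s^2)$.

Write $\mu_l=\sum_{i=j}^l1/i$. We have $j\le(n+1)/2$ and $j\le5n/(2+2s)$. Hence
$$\mu_n\ge\log\frac{n+1}j\ge c\log(e+s^2). \tag{6}$$

Let $\psi(t)=-\log\Pr(|\xi|>t)$, so that $\psi(|\xi|)$ is standard exponential. The hazard rate of $|\xi|$ increases and that of $\xi^2$ decreases. So $\psi$ is convex and $\psi(\sqrt\cdot)$ is concave, which gives
$$\sigma\psi(t)\le\psi(\sigma t)\le\sigma^2\psi(t)\qquad(\sigma\ge1). \tag{7}$$

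*The rule.* If $v=b$, output $b$. Otherwise put $u=(b-v)/\|b-v\|$, and let $\psi_{[j]}$ be the $j$th largest of the values $\psi(|y_i-\langle x_i,v-u\rangle|/\sqrt2)$. Set
$$\hat a=2(\psi_{[j]}/\mu_n-1)_++8\lambda/\mu_n,\qquad T=v+\min\{\hat a,\|b-v\|\}\,u .$$

*Harm.* Condition on $(M,U,D_M)$, and let $a=\langle u,\theta-v\rangle\le2$. The point $T$ is the projection of $b$ onto $\{w:\langle u,w-v\rangle\le\hat a\}$. By Lemma 3, it suffices to bound $\mathbb E(a-\hat a)_+^2$ when $a>0$.

On unseen rows, $(y_i-\langle x_i,v-u\rangle)/\sqrt2$ is a centered Gaussian with variance
$$\sigma^2=1+a+\tfrac12\|\theta-v\|^2\ge(1+a/2)^2 .$$
By (7), $\psi_{[j]}\ge(1+a/2)W$, where $W$ is the $j$th largest of $n-m$ independent standard exponentials. Since $\mu_n-\mu_{n-m}\le\lambda$, it follows that
$$(a-\hat a)_+\le\frac4{\mu_n}(\mu_{n-m}-W-\lambda)_+ .$$

We have $\mathbb Ee^{-t(E_i-1)}\le e^{t^2/2}$ for $t\ge0$, and $\sum_{i\ge j}i^{-2}\le2/j$. So Rényi's representation gives $\Pr(\mu_{n-m}-W\ge x)\le e^{-jx^2/4}$. Therefore
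$$\mathbb E(a-\hat a)_+^2\le\frac Cje^{-j\lambda^2/4}\le\frac{C(1+s)}n\,e^{-s^2/(8+8s)}\le\frac Cn .$$

*Error.* For fixed $v$, put $\delta=\|v-\theta\|\le2$. Now all $n$ rows are unseen, and $\sigma^2\le1+2\delta$. By (7), $\psi_{[j]}\le(1+2\delta)W'$, where $W'$ has mean $\mu_n$ and variance at most $2/j$. Hence
$$\|T-\theta\|\le\delta+\hat a\le5\delta+10|W'/\mu_n-1|+8\lambda/\mu_n .$$
Since $1/j\le3/n+\lambda^2$, inequality (6) gives $\mathbb E\|T-\theta\|^2\le C(\delta^2+1/n+\omega^2)$. ∎

### B.5 Proof of Theorem 4

The assumptions imply
$$p/k\to\infty,\qquad\sqrt{k/n}=o(r_*),\qquad r_*\log n=o(m/n).$$

**(a)** Fix $\eta\in(0,1)$. Put $r^2=(1-\eta)r_*^2$, $a=r/\sqrt k$ and $w=\lfloor p/k\rfloor$. Take $k$ disjoint blocks of $w$ coordinates. Under $\Pi$, independently in each block, one uniformly chosen coordinate equals $a$. All other coordinates are zero.

Apply Lemma 2 with $b=0$ and $\kappa=32r\log n$, so that $\zeta=8r/n$. Run Algorithm 1 with $\gamma=(m-m^{2/3})/n$. Then $\kappa=o(\gamma)$, so
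$$q_\vartheta-\alpha=(1+o(1))\gamma\quad\text{uniformly over rows and }\|\vartheta\|\le r. \tag{8}$$

Replace $T$ by its projection onto $B(0,r)$, which can only reduce its losses under $\Pi$. All losses are now at most $4r^2$. Both $\sqrt n\,\zeta$ and $\Pr(|M|>m)$ tend to zero. We may therefore work in the clipped model without the budget, at a cost of $o(r^2)$.

*The forgery is nearly orthogonal to the truth.* Let $\theta^{(j)}$ be $\theta$ with block $j$ set to zero. The Gaussian affinity formula gives $\|\sqrt{p_\theta}-\sqrt{p_{\theta^{(j)}}}\|\le a/2$ in $L^2(P_0)$. Hence
$$\|q_\theta-q_{\theta^{(j)}}\|\le2e^{\kappa/2}(a/2+2\zeta)=(1+o(1))a .$$

Let $\mathcal L$ be the log-likelihood ratio of $\bar Q_\theta^n$ to $\bar Q_{\theta^{(j)}}^n$, evaluated at $(D,S)$. By (1) and (8), its mean given $\theta$ is at most
$$(1+o(1))\frac{na^2}{2\gamma}=(1-\eta+o(1))\log w .$$
By (8) and $|\log(x/y)|\le|x-y|/\min\{x,y\}$, its variance given $\theta$ is $O(na^2/\gamma)=O(\log w)$. So $\Pr(\mathcal L>(1-\eta/2)\log w)\to0$, uniformly in $j$.

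If $(D,S)$ were drawn from $\bar Q^n_{\theta^{(j)}}$, then $\theta'$ would be independent of block $j$ of $\theta$, and the two would agree on that block with probability $1/w$. By change of measure, they actually agree with probability at most $w^{-\eta/2}+o(1)$.

Put $\bar\theta=\mathbb E[\theta\mid D,S]$. Summing over blocks and using Theorem 1,
$$\mathbb E\|\bar\theta\|^2=\mathbb E\langle\theta,\theta'\rangle=o(r^2).$$

*Conclusion.* Let $T'=T(D,V^*(\theta'))$. It is independent of $\theta$ given $(D,S)$, so $\mathbb E\langle T',\theta\rangle=\mathbb E\langle T',\bar\theta\rangle=o(r^2)$. Hence
$$\mathbb E\|T'\|^2=\mathbb E\|T'-\theta\|^2-r^2+o(r^2)\le\mathrm{Harm}+o(r^2).$$
Since $(D,\theta')$ has the law of $(D,\theta)$, we also have $\mathbb E\|T'-\theta'\|^2\le\mathrm{Err}+o(r^2)$.

As $\|\theta'\|=r$, Minkowski's inequality gives $r\le\sqrt{\mathrm{Harm}}+\sqrt{\mathrm{Err}}+o(r)$. Let $\eta\downarrow0$.

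**(b)** Condition on $(M,U)$, and enlarge $M$ to size $m$. For a fixed set $A$ of $k$ features, let $E$ be the span of $b$ and the coordinates in $A$. Let $\theta_E$ be the projection of $\theta$ onto $E$, and let $X_E$ be the design in an orthonormal basis of $E$.

The vector $\xi^E=y-X\theta_E$ is $\mathcal N(0,\sigma_E^2I)$ and independent of $X_E$, where $\sigma_E^2=1+\|\theta-\theta_E\|^2\in[1,2]$. The least-squares error on $E$ is $(X_E^\top X_E)^{-1}X_E^\top\xi^E$.

We have $\log\binom pk\le(1+o(1))k\log(p/k)=o(m)$ and $\log n=o(m)$. The standard deviation bounds for chi-squares and Gaussian singular values therefore give an event $\Omega$, of probability $1-O(n^{-3})$, on which, uniformly in $A$,
$$X_E^\top X_E\succeq(1-o(1))nI,\qquad\|\xi_M^E\|\le(1+o(1))\sigma_E\sqrt m,\qquad\hat\sigma=\sigma_E+o(1).$$
Since $T\in\mathbb B$, the complement of $\Omega$ contributes $O(n^{-3})=o(r_*^2)$ to both criteria.

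*Seen rows.* For each $A$, the vector $g_A=X_{M,E}^\top\xi_M^E/\|\xi_M^E\|$ is standard Gaussian in dimension at most $k+1$. Gaussian concentration and a union bound give
$$\Pr\Big(\max_A\|g_A\|>\sqrt{k+1}+\sqrt{2\log\tbinom pk}+x\Big)\le e^{-x^2/2}.$$

*Unseen rows.* For the set selected by $V$, conditioning on $D_M$ gives $\mathbb E\|X_{M^c,E}^\top\xi^E_{M^c}\|^2\le2n(k+1)$.

Since $r_*=\sqrt{2mk\log(p/k)}/n$, these bounds show that, on $\Omega$,
$$\|\hat\theta-\theta_E\|\le\hat\sigma r_*+\Gamma,\qquad\text{where }\Gamma\ge0\text{ and }\mathbb E\Gamma^2=o(r_*^2).$$

The first projection in Algorithm 2 lies in $E$, as does $b$. So the difference of their squared distances to $\theta$ is unchanged when $\theta$ is replaced by $\theta_E$. On $\Omega$, Lemma 3 bounds this difference by $(tr_*+\Gamma)^2$. The final projection only reduces the loss. This proves the bound on $\mathrm{Harm}$.

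Under the oracle prior, $A$ is fixed, $\theta_E=\theta$ and $\sigma_E=1$. On $\Omega$, for large $n$,
$$\|T-\theta\|\le(1-t+o(1))r_*+2\|X_E^\top\xi\|/n .$$
The last term has mean square $O(k/n)=o(r_*^2)$. This proves the bound on $\mathrm{Err}$. ∎
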